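# A Local Form of the Bernstein–Erdős Inequality and Sharp Lower Bounds for the Maxima of the Lebesgue Function

Claude

*Autonomous unpublished manuscript*

For polynomial interpolation at $n\geqslant3$ real nodes, consider the maxima of the Lebesgue function on the $n-1$ gaps between the nodes. We determine the joint range of every proper subfamily of these maxima in terms of systems with fewer nodes. Let $\Lambda_\nu$ be the minimal Lebesgue constant for $\nu$ nodes. It follows that the maximum over the span of any $\nu$ consecutive nodes ($2\leqslant\nu<n$) exceeds $\Lambda_\nu$, and that the $m$th largest maximum ($2\leqslant m<n$) exceeds $\Lambda_{\lceil n/m\rceil}$. Both bounds are best possible for every $n$. For nodes in $[-1,1]$ and an interval $I\subset[-1,1]$ of arcsine measure $\mu(I)$, we then show that the least possible maximum on $I$ is $(2/\pi)\log(1+n\mu(I))+O(1)$, uniformly in $n$ and $I$. This sharpens a recent theorem of Tao on a problem of Erdős and Turán.

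## 1. INTRODUCTION

Kilgore [7] and de Boor and Pinkus [2] proved the conjectures of Bernstein [1] and Erdős [4] on optimal Lagrange interpolation. Shi [12] showed that their conclusions hold in any minimax problem satisfying a properness condition and a determinant condition. Among these conclusions are that the largest of the maxima is at least the minimax value, and that the maxima still determine the nodes after any one of them is discarded [12, Theorems 1(c) and 2(c)]. The general theory gives no lower bound even for the second largest maximum, and it does not say which values the retained maxima can take. We answer both questions exactly for Lagrange interpolation, and apply the answer to the size of the Lebesgue function on a subinterval.

For a system $\mathbf x$ of real nodes $x_1<x_2<\cdots<x_n$ put
$$
\ell_j(\mathbf x,t):=\prod_{l\ne j}\frac{t-x_l}{x_j-x_l},\qquad
\lambda(\mathbf x,t):=\sum_{j=1}^n|\ell_j(\mathbf x,t)|\geqslant1,
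$$
and
$$
f_i(\mathbf x):=\max_{x_i\leqslant t\leqslant x_{i+1}}\lambda(\mathbf x,t),\qquad
\mathbf f:=(f_1,\dots,f_{n-1}),\qquad F_k:=(f_i)_{i\ne k}.
$$
An increasing affine map of the nodes does not change $\mathbf f$. In studying $\mathbf f$ we may therefore work in
$$
X_n:=\{\mathbf x:-1=x_1<x_2<\cdots<x_n=1\},
$$
regarded as an open subset of $\mathbb R^{n-2}$. The minimal Lebesgue constant is
$$
\Lambda_n:=\min_{\mathbf x\in X_n}\max_i f_i(\mathbf x),\qquad n\geqslant2.
$$
The Bernstein–Erdős inequality states that
$$
\min_i f_i(\mathbf x)\leqslant\Lambda_n\leqslant\max_i f_i(\mathbf x). \tag{1.1}
$$

Inequalities between vectors, strict or not, are meant in every coordinate. Let
$$
U_n:=\{\mathbf a\in\mathbb R^{n-1}:\mathbf a>\mathbf f(\mathbf u)\text{ for some }\mathbf u\in X_n\},\qquad n\geqslant2,
$$
be the open region above $\mathbf f(X_n)$. Thus $U_2=(1,\infty)$. We let $U_1$ be the one-point space $\mathbb R^0$, which may be omitted from Cartesian products. Our main result is as follows.

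THEOREM 1. *Let $n\geqslant3$.*

(a) *For each $k$, $1\leqslant k\leqslant n-1$, the map $F_k$ is a diffeomorphism of $X_n$ onto $U_k\times U_{n-k}$.*

(b) *Divide the nodes into $m\geqslant2$ consecutive blocks of sizes $n_1,\dots,n_m\geqslant1$, and delete from $\mathbf f$ the $m-1$ maxima on the gaps between the blocks. The range of the resulting map on $X_n$ is exactly $U_{n_1}\times\cdots\times U_{n_m}$.*

In particular, the nodes outside a block are of no help in making the maxima inside it small. Whatever these maxima are, some system with only as many nodes as the block does strictly better on every gap. This yields a local form of the right-hand inequality in (1.1). Write $f_{(1)}\geqslant\cdots\geqslant f_{(n-1)}$ for the maxima in decreasing order.

THEOREM 2. *Let $n\geqslant3$.*

(a) *If $2\leqslant\nu<n$ and $1\leqslant p\leqslant n-\nu+1$, then for every system of $n$ nodes*
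$$
\max_{x_p\leqslant t\leqslant x_{p+\nu-1}}\lambda(\mathbf x,t)>\Lambda_\nu. \tag{1.2}
$$
*For fixed $n,\nu,p$, the left side takes every value greater than $\Lambda_\nu$. In particular, $\Lambda_2<\Lambda_3<\Lambda_4<\cdots$.*

(b) *If $2\leqslant m<n$, then for every system of $n$ nodes*
$$
f_{(m)}(\mathbf x)>\Lambda_{\lceil n/m\rceil}, \tag{1.3}
$$
*and the right side is the infimum of the left. If $m\leqslant n-2$, then $f_{(m)}$ takes every greater value.*

(c) *If $2\leqslant m<n$ and the nodes lie in a union $E$ of $m$ compact intervals, then $\max_{t\in E}\lambda(\mathbf x,t)>\Lambda_{\lceil n/m\rceil}$. No larger bound depending only on $n$ and $m$ is valid.*

Statement (b) shows how far (1.1) extends to the other maxima. The upper bound for the smallest maximum has no analogue for the second smallest, whereas the lower bound for the largest has the sharp analogue (1.3) at every rank. Statement (c) may be compared with the lower bound of order $\log n$ proved for a fixed set $E$ by Lukashov and Szabados [9].

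We next fix an interval instead of a block. For a nondegenerate closed interval $I\subset[-1,1]$ let
$$
\mu(I):=\frac1\pi\int_I\frac{dt}{\sqrt{1-t^2}},\qquad
\Lambda_n(I):=\inf_{-1\leqslant x_1<\cdots<x_n\leqslant1}\ \max_{t\in I}\lambda(\mathbf x,t).
$$
Erdős and Turán [6] asked whether the asymptotic lower bound $(2/\pi)\log n$ for the whole interval persists on each fixed $I$. Erdős and Szabados [5] obtained the order $\log n$. Tao [14, Theorem 1.10(i)] recently settled the question by developing a local Bernstein theory for holomorphic functions. He proved that, for fixed $I$ and large $n$,
$$
\Lambda_n(I)\geqslant\frac2\pi\log n-C(I) \tag{1.4}
$$
with an unspecified constant $C(I)$, and suggested in a footnote that the dependence on $I$ cannot be removed.

Inequality (1.2) leads to a short proof of an explicit bound that holds for all $n$ and $I$. We also construct nodes attaining this bound up to an absolute additive constant. Put $\chi:=(2/\pi)(\gamma+\log(4/\pi))=0.5212\ldots$, where $\gamma$ is Euler's constant.

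THEOREM 3. *Let $n\geqslant1$, let $I\subset[-1,1]$ be a nondegenerate closed interval, and put $L:=n\mu(I)$. Then*

(a) $\Lambda_n(I)\geqslant\dfrac2\pi\log L-\dfrac12$;

(b) $\Lambda_n(I)\geqslant\dfrac2\pi\log L+\chi-o(1)$ *as $L\to\infty$, uniformly in $n$ and $I$*;

(c) $\Lambda_n(I)\leqslant\dfrac2\pi\log(1+L)+C$, *where $C$ is an absolute constant.*

Thus the best constant in (1.4) is $(2/\pi)\log(1/\mu(I))$ up to an absolutely bounded error, which confirms Tao's suggestion. The interval may also shrink with $n$ or approach $\pm1$. The case $I=[-1,1]$ shows that $\chi$ cannot be increased in the uniform statement (b). We do not determine the exact constant term for an individual proper subinterval, and we do not treat the integral bound of [14].

We use two known results. The first comes from [2, 7], with the differentiability going back to [8]; its second part is also proved in [12, Theorem 2(b)].

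THEOREM A. *Let $n\geqslant3$.*

(i) *The functions $f_i$ are continuously differentiable on $X_n$, and the Jacobian determinant of each $F_k$ vanishes nowhere on $X_n$.*

(ii) *If $\mathbf u,\mathbf v\in X_n$ and $\mathbf f(\mathbf u)\leqslant\mathbf f(\mathbf v)$, then $\mathbf u=\mathbf v$.*

THEOREM B (Brutman [3], Vértesi [15], respectively). *We have*
$$
\Lambda_n>\frac2\pi\log n+\frac12\quad(n\geqslant2),\qquad
\Lambda_n=\frac2\pi\log n+\chi+o(1)\quad(n\to\infty).
$$

The device of lowering all the maxima but one comes from the proofs of Theorem A(ii) in [2, 12]. Our new step is to follow it to the boundary of $X_n$, where the node system separates into two clusters.

Section 2 describes this separation and estimates the Lebesgue function on an interval containing few nodes. The three theorems are proved in Section 3.

## 2. AUXILIARY LEMMAS

Write $h_i:=x_{i+1}-x_i$. The first lemma contains estimates of the kind used in [2] to establish properness.

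LEMMA 1. *Let $\mathbf x\in X_n$ and $1\leqslant i,j\leqslant n-1$. Then*
$$
h_i^{\,n-1}\leqslant4^nf_i(\mathbf x)\,h_j, \tag{2.1}
$$
*and*
$$
h_i\leqslant2^nf_i(\mathbf x)\,h_j\qquad\text{if }|i-j|=1. \tag{2.2}
$$

*Proof.* Let $t$ be the midpoint of $[x_i,x_{i+1}]$. Every node is at distance at least $h_i/2$ from $t$. The denominator of $|\ell_j|$ has one factor $h_j$, and its other factors are at most $2$. Hence
$$
f_i(\mathbf x)\geqslant|\ell_j(\mathbf x,t)|\geqslant\frac{(h_i/2)^{n-1}}{2^{n-2}h_j},
$$
which gives (2.1).

For (2.2) we may assume by symmetry that $j=i+1$. The factor $|t-x_l|/|x_{i+1}-x_l|$ of $|\ell_{i+1}(\mathbf x,t)|$ is at least $1/2$ for $l\leqslant i$, at least $h_i/(2h_{i+1})$ for $l=i+2$, and at least $1$ for $l>i+2$. Multiplying these bounds gives (2.2). ∎

For a fixed $k$ we write $\mathbf x':=(x_1,\dots,x_k)$ and $\mathbf x'':=(x_{k+1},\dots,x_n)$. The vectors $\mathbf f(\mathbf x')$ and $\mathbf f(\mathbf x'')$ are formed from the Lebesgue functions of these smaller systems. For a single node the vector is empty.

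LEMMA 2. *Fix $n\geqslant3$ and $1\leqslant k\leqslant n-1$. Let $\mathbf x$ run through a sequence in $X_n$ that has no subsequence converging in $X_n$, and suppose that*
$$
F_k(\mathbf x)\to(\mathbf a',\mathbf a'')\in\mathbb R^{k-1}\times\mathbb R^{n-k-1}.
$$
*Then*

(a) $\limsup\mathbf f(\mathbf x')\leqslant\mathbf a'$ *and* $\limsup\mathbf f(\mathbf x'')\leqslant\mathbf a''$, *coordinatewise*;

(b) *along a subsequence, either $k\geqslant2$ and $\mathbf f(\mathbf x')\to\mathbf a'$, or $n-k\geqslant2$ and $\mathbf f(\mathbf x'')\to\mathbf a''$.*

*Proof.* By assumption $\min_jh_j\to0$, while $f_i(\mathbf x)$ is bounded for $i\ne k$. So (2.1) gives $h_i\to0$ for every $i\ne k$. Therefore
$$
\delta_1:=x_k-x_1\to0,\qquad\delta_2:=x_n-x_{k+1}\to0,\qquad h_k\to2.
$$
For $t\in[x_1,x_k]$ we have
$$
\lambda(\mathbf x,t)=\sum_{j\leqslant k}|\ell_j(\mathbf x',t)|\prod_{l>k}\frac{x_l-t}{x_l-x_j}+\sum_{j>k}|\ell_j(\mathbf x,t)|.
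$$
All numerators and denominators in the displayed product lie in $[h_k,2]$. Let $R$ be the maximum of the last sum on $[x_1,x_k]$. Then
$$
(h_k/2)^nf_i(\mathbf x')\leqslant f_i(\mathbf x)\leqslant(2/h_k)^nf_i(\mathbf x')+R,\qquad i<k. \tag{2.3}
$$
The left inequality and its mirror image prove (a).

For (b), after passing to a subsequence and reflecting if necessary, we may assume that $k\geqslant2$ and that either
$$
n-k=1,\qquad\text{or}\qquad n-k\geqslant2\ \text{ and }\ \delta_1^k\leqslant\delta_2^{\,n-k}.
$$
By (2.3) it suffices to show that $R\to0$. In the first case $R\leqslant(\delta_1/h_k)^k\to0$.

In the second case, (2.2) shows that the ratios of the gaps of $\mathbf x''$ to one another are bounded along the sequence. Each of these gaps is therefore at least $c\delta_2$ for a fixed $c>0$. Consequently
$$
R\leqslant n\left(\frac{\delta_1}{h_k}\right)^k\left(\frac2{c\delta_2}\right)^{n-k-1}=O(\delta_2)\to0.\qquad∎
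$$

The remaining lemmas are needed only for Theorem 3. It is classical that a long interval free of nodes forces a large Lebesgue function (see, e.g., [5]). We need a version for intervals containing fewer nodes than their arcsine measure would indicate.

LEMMA 3. *Let $q$ be a real monic polynomial of degree $r$, and let $J\subset[-1,1]$ be a closed interval with $n\mu(J)\geqslant r+1$. Then there is a real polynomial $Q$ of degree $n$, divisible by $q$, whose maximum modulus on $[-1,1]$ is attained in $J$.*

*Proof.* Choose a real monic polynomial $p$ of degree $n-r$ that minimizes the uniform norm of $Q:=qp$ on $[-1,1]$. There are $n-r+1$ points at which $|q|p$ takes the values $\pm\|Q\|$ with alternating signs. Otherwise some polynomial of degree less than $n-r$ would have the sign of $p$ wherever $|Q|=\|Q\|$, and subtracting a small multiple of it from $p$ would lower the norm. In particular, $Q$ has a zero between any two of these points.

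We use the lemma of M. Riesz [11]: the zeros of a nonzero real trigonometric polynomial of degree $n$ are at distance at least $\pi/(2n)$ from its points of maximum modulus. Applied to $Q(\cos\theta)$, it shows that our $n-r+1$ points have angles in $[0,\pi]$ at least $\pi/n$ apart.

Write $J=[\cos\beta,\cos\alpha]$ with $0\leqslant\alpha<\beta\leqslant\pi$. The number of these angles outside $[\alpha,\beta]$ is strictly less than
$$
\left(\frac{n\alpha}\pi+1\right)+\left(\frac{n(\pi-\beta)}\pi+1\right)=n-n\mu(J)+2\leqslant n-r+1.
$$
Hence one of the points lies in $J$. ∎

LEMMA 4. *Let $I=[c-d,c+d]\subset[-1,1]$ with $d>0$, and let $J=[c-d\sin\psi,\,c+d\sin\psi]$ with $0<\psi\leqslant\pi/2$. Then $\mu(J)\geqslant(2\psi/\pi)\,\mu(I)$.*

*Proof.* Put $a=c-d$ and $b=c+d$. The function
$$
G(t):=\left(\frac{t-a}{1+t}\cdot\frac{b-t}{1-t}\right)^{1/2}
$$
is the geometric mean of two positive concave functions on $(a,b)$, and so is concave. Hence $G(c+u)+G(c-u)$ is nonincreasing for $0\leqslant u<d$. The substitution $t=c\pm d\sin\phi$ gives
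$$
\pi\mu(J)=\int_0^\psi\big[G(c+d\sin\phi)+G(c-d\sin\phi)\big]\,d\phi .
$$
The integrand is nonincreasing, so its mean on $[0,\psi]$ is at least its mean on $[0,\pi/2]$. ∎

LEMMA 5. *Let $\mathbf x$ consist of $n$ nodes in $[-1,1]$, exactly $\nu$ of which lie in the closed interval $I\subset[-1,1]$. Put $L=n\mu(I)$. If $s\geqslant1$ is an integer and $\nu+s+1\leqslant L$, then*
$$
\max_{t\in I}\lambda(\mathbf x,t)\geqslant\left(\sin\frac{\pi(\nu+s+1)}{2L}\right)^{-s}. \tag{2.4}
$$

*Proof.* Use the notation of Lemma 4 with $\psi=\pi(\nu+s+1)/(2L)$, so that $n\mu(J)\geqslant\nu+s+1$. Apply Lemma 3 to
$$
q(t)=(t-c)^s\prod_{x_j\in I}(t-x_j),
$$
and normalize $Q$ so that $\|Q\|=|Q(t_0)|=1$ with $t_0\in J$.

The polynomial $P(t):=Q(t)/(t-c)^s$ has degree at most $n-1$. It vanishes at the nodes in $I$ and has modulus at most $d^{-s}$ at the other nodes. The Lagrange formula now gives
$$
(d\sin\psi)^{-s}\leqslant|P(t_0)|\leqslant d^{-s}\lambda(\mathbf x,t_0).\qquad∎
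$$

## 3. PROOFS OF THEOREMS

3.1. *Proof of Theorem* 1. (a) Put $V:=F_k(X_n)$ and $U:=U_k\times U_{n-k}$. By Theorem A(i), $F_k$ is a local diffeomorphism and $V$ is open. If $F_k(\mathbf u)=F_k(\mathbf v)$, then $\mathbf f(\mathbf u)$ and $\mathbf f(\mathbf v)$ are comparable, so $\mathbf u=\mathbf v$ by Theorem A(ii). It remains to prove that $V=U$.

Let $\mathbf b\in V$ and
$$
\tau:=\inf\{\sigma>0:\sigma\mathbf b\in V\}.
$$
Since $f_i\geqslant1$, we have $\tau>0$. Since $V$ is open, we have $\tau<1$ and $\tau\mathbf b\notin V$. Choose a sequence in $X_n$ along which $F_k(\mathbf x)\to\tau\mathbf b$. It has no subsequence converging in $X_n$, because $\tau\mathbf b\notin V$. As $\tau\mathbf b<\mathbf b$, Lemma 2(a) shows that eventually
$$
(\mathbf f(\mathbf x'),\mathbf f(\mathbf x''))<\mathbf b .
$$
Thus $\mathbf b\in U$, and $V\subset U$.

Next we show that $V$ is closed in $U$. Suppose that
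$$
F_k(\mathbf x)\to(\mathbf a',\mathbf a'')\in U\setminus V
$$
along a sequence. Again no subsequence converges in $X_n$. By Lemma 2(b) and symmetry we may assume that $k\geqslant2$ and $\mathbf f(\mathbf x')\to\mathbf a'$. Since $\mathbf a'\in U_k$, there is $\mathbf u\in X_k$ with $\mathbf a'>\mathbf f(\mathbf u)$. Hence eventually $\mathbf f(\mathbf x')>\mathbf f(\mathbf u)$. For $k\geqslant3$ this contradicts Theorem A(ii), and for $k=2$ it is impossible because both sides equal $1$.

Finally, $U$ is stable under increasing the coordinates. Any two of its points can therefore be joined within $U$ by segments through their coordinatewise maximum, so $U$ is connected. The nonempty subset $V$ is open and closed in $U$, and hence $V=U$.

(b) We claim that, for $1\leqslant k<d$, deleting the $k$th coordinate maps $U_d$ onto $U_k\times U_{d-k}$. This is trivial for $d=2$. For $d\geqslant3$ the image is
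$$
\{\mathbf a:\mathbf a>F_k(\mathbf u)\text{ for some }\mathbf u\in X_d\}.
$$
By (a), $F_k(X_d)=U_k\times U_{d-k}$. This set is open and stable under increasing the coordinates, so it coincides with the displayed set.

Now delete the first of the $m-1$ maxima using (a), and the others one at a time using the claim. ∎

3.2. *Proof of Theorem* 2. For $d\geqslant2$ the definitions give
$$
\max_ia_i>\Lambda_d\quad(\mathbf a\in U_d),\qquad
(T,\dots,T)\in U_d\quad(T>\Lambda_d). \tag{3.1}
$$

(a) Take $x_p,\dots,x_{p+\nu-1}$ as one block and each other node as a block by itself. By Theorem 1(b), the range of $(f_p,\dots,f_{p+\nu-2})$ is $U_\nu$. Together with (3.1), this proves (1.2) and the assertion about the values taken. Applying (1.2) with $\nu=n-1$ to an optimal system of $n$ nodes gives $\Lambda_n>\Lambda_{n-1}$.

(b) Put $\nu=\lceil n/m\rceil$, so that $2\leqslant\nu<n$. Remove $m-1$ gaps carrying the largest maxima. The nodes fall into $m$ blocks, one of which has at least $\nu$ nodes. All maxima inside this block are at most $f_{(m)}(\mathbf x)$, so (1.3) follows from (a).

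Conversely, let $T>\Lambda_\nu$, and write $n=n_1+\cdots+n_m$ with $1\leqslant n_j\leqslant\nu$. By Theorem 1(b), (3.1), and the monotonicity of $\Lambda_d$, there is a system for which all maxima inside the blocks equal $T$. At most $m-1$ of its maxima exceed $T$, so $f_{(m)}\leqslant T$. This identifies the infimum.

In the same way, deleting just one gap, we can make $n-2$ of the maxima equal to any sufficiently large number. So $f_{(m)}$ is unbounded if $m\leqslant n-2$. It is continuous on the connected set $X_n$, and its range is therefore $(\Lambda_\nu,\infty)$.

(c) One of the intervals contains $\lceil n/m\rceil$ consecutive nodes, and (a) gives the lower bound. For sharpness take the system with $m$ blocks constructed in (b). Let $E$ be the union of the convex hulls of its blocks, using a sufficiently short interval around each block that consists of one node. Then $\lambda\leqslant T$ on $E$. ∎

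3.3. *Proof of Theorem* 3. For (a) and (b), take any $n$ nodes in $[-1,1]$. Let $\nu$ be the number of them in $I$, and put $M:=\max_{t\in I}\lambda(\mathbf x,t)$. By Theorem 2(a), or by the definition of $\Lambda_n$ if $\nu=n$,
$$
M\geqslant\Lambda_\nu\qquad\text{whenever }\nu\geqslant2. \tag{3.2}
$$

(a) If $L<10$, the asserted bound is less than $1$ and there is nothing to prove. Let $L\geqslant10$. If $\nu\geqslant e^{-\pi/2}L$, then $\nu>2$, and (3.2) and Theorem B give
$$
M>\frac2\pi\log\nu+\frac12\geqslant\frac2\pi\log L-\frac12 .
$$
Otherwise $\nu<0.21L$. The integer $s:=\lfloor L/2\rfloor-\nu-1$ then satisfies $s>0.29L-2>0$, and (2.4) yields
$$
M\geqslant2^{s/2}\geqslant1+\frac s3>\frac13+0.09L .
$$
On the other hand, the inequality $\log L\leqslant\log10+L/10-1$ gives
$$
\frac2\pi\log L-\frac12<\frac13+0.07L .
$$
This proves (a).

(b) Fix $0<\varepsilon<1/2$. If $\nu\geqslant(1-2\varepsilon)L$, then (3.2) and Theorem B give
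$$
M\geqslant\frac2\pi\log L+\chi+\frac2\pi\log(1-2\varepsilon)-o(1), \tag{3.3}
$$
where the error term depends only on $L$ and $\varepsilon$. Otherwise, for large $L$, apply (2.4) with $s=\lfloor\varepsilon L\rfloor-1$. It gives $M\geqslant(\cos(\pi\varepsilon/2))^{-s}$, which grows exponentially with $L$, so (3.3) holds in this case too. Since $\varepsilon$ is arbitrary, (b) follows.

(c) For $n\leqslant2$ we have $\Lambda_n(I)=1$. Let $n\geqslant3$. If $L<2$ we may enlarge $I$ until $L=2$, so it suffices to prove that
$$
\Lambda_n(I)\leqslant\frac2\pi\log L+O(1),\qquad L\geqslant2 .
$$
All implied constants in the rest of the proof are absolute.

Write $I=[\cos(\alpha+\delta),\cos\alpha]$, where $0\leqslant\alpha<\alpha+\delta\leqslant\pi$ and $\delta=\pi L/n$. Put $r:=1/(1+\delta)$. As nodes we take the zeros of
$$
\omega:=T_n-2r\cos\alpha\,T_{n-1}+r^2T_{n-2},
$$
where $T_j$ is the Chebyshev polynomial. This is a polynomial of Bernstein–Szegő type [13, Section 2.6]. Its amplitude grows away from $I$, which suppresses the contribution of distant nodes.

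We have $\omega(\cos\theta)=A(\theta)\cos\Phi(\theta)$, where
$$
A(\theta)e^{i\Phi(\theta)}=e^{in\theta}\big(1-re^{-i(\theta-\alpha)}\big)\big(1-re^{-i(\theta+\alpha)}\big),\qquad A>0 .
$$
Taking principal arguments of the last two factors gives $\Phi(0)=0$ and $\Phi(\pi)=n\pi$. Each of these factors has logarithmic derivative of modulus at most $r/(1-r)=1/\delta$. Hence
$$
|A'/A|\leqslant2/\delta,\qquad|\Phi'-n|\leqslant2/\delta\leqslant n/L\leqslant n/2. \tag{3.4}
$$
Thus $\omega$ has $n$ simple zeros $\cos\theta_k$ in $(-1,1)$, given by $\Phi(\theta_k)=(k-\frac12)\pi$, and
$$
\theta_{k+1}-\theta_k\geqslant\eta:=\frac{\pi}{n(1+1/L)}\geqslant\frac2n. \tag{3.5}
$$

Fix $\theta\in[\alpha,\alpha+\delta]$. We may assume that it differs from all the $\theta_k$. The fundamental polynomial $\ell_k$ of the node $\cos\theta_k$ satisfies
$$
|\ell_k(\cos\theta)|=\frac{A(\theta)}{A(\theta_k)}\,\frac{|\cos\Phi(\theta)|}{\Phi'(\theta_k)}\,K(\theta_k),\qquad
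K(\phi):=\frac{\sin\phi}{|\cos\theta-\cos\phi|}. \tag{3.6}
$$

We first estimate $K$. For $\phi\in[0,\pi]$ and $u:=|\phi-\theta|>0$,
$$
K(\phi)\leqslant\frac{\sin\phi+\sin\theta}{|\cos\theta-\cos\phi|}=\cot\frac u2\leqslant\frac2u. \tag{3.7}
$$
The identity
$$
\frac{\sin\phi}{\cos\theta-\cos\phi}=\frac12\left(\cot\frac{\phi-\theta}2+\cot\frac{\phi+\theta}2\right)
$$
shows that $K(\phi)$ decreases as $\phi$ moves away from $\theta$ in either direction. If both $\theta+u$ and $\theta-u$ lie in $[0,\pi]$, it also shows that
$$
K(\theta+u)+K(\theta-u)=\cot\frac u2+\frac12\left[\cot\Big(\theta+\frac u2\Big)-\cot\Big(\theta-\frac u2\Big)\right]\leqslant\frac2u .
$$
Using (3.7) when only one of the two lies in $[0,\pi]$, we obtain
$$
\int_DK(\phi)\,d\phi\leqslant\int_{\pi/n}^{\delta}\frac2u\,du=2\log L,\qquad
D:=\{\phi\in[0,\pi]:\pi/n\leqslant|\phi-\theta|\leqslant\delta\}. \tag{3.8}
$$

For the amplitude we have
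$$
\frac{A(\theta)}{A(\phi)}=1+O(u/\delta)\quad(u\leqslant\delta),\qquad
\frac{A(\theta)}{A(\phi)}=O(\delta/u)\quad(u>\delta). \tag{3.9}
$$
The first estimate follows from (3.4). For the second, note that $|1-re^{iv}|$ is comparable to $\delta+|\sin(v/2)|$, since $\delta\leqslant\pi$. Hence
$$
A(\theta)\leqslant e^2A(\alpha)=O\big(\delta(\delta+\sin\alpha)\big).
$$
Moreover $\delta+|\phi-\alpha|\geqslant u$ and $\sin((\phi+\alpha)/2)\geqslant\frac12\sin\alpha$. So $A(\phi)$ is at least a constant multiple of $u(\delta+\sin\alpha)$, and (3.9) follows.

Now put $u_k:=|\theta_k-\theta|$ and sum (3.6) over three ranges.

By (3.5), only $O(1)$ indices have $u_k\leqslant2\pi/n$. For these, $u_k\leqslant\delta$ and $|\cos\Phi(\theta)|\leqslant3nu_k/2$. Each such term is $O(1)$ by (3.4), (3.7), and (3.9).

The indices with $u_k>\delta$ contribute, by (3.5), (3.7), and (3.9),
$$
O\bigg(\frac\delta n\sum_{u_k>\delta}u_k^{-2}\bigg)=O\bigg(\frac\delta n\Big(\frac1{\delta^2}+\frac n\delta\Big)\bigg)=O(1).
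$$

There remain $O(L)$ indices with $2\pi/n<u_k\leqslant\delta$. For each of them,
$$
|\ell_k(\cos\theta)|\leqslant\frac{K(\theta_k)}{n(1-1/L)}+O(1/L).
$$
Attach to $\theta_k$ the interval of length $\eta$ that starts at $\theta_k$ and extends towards $\theta$. These intervals have disjoint interiors and lie in $D$, and $K\geqslant K(\theta_k)$ on the interval attached to $\theta_k$. By (3.8), the total contribution of these indices is at most
$$
\frac{2\log L}{\eta\,n(1-1/L)}+O(1)=\frac{L+1}{L-1}\cdot\frac2\pi\log L+O(1)=\frac2\pi\log L+O(1).
$$
Adding the three contributions proves (c). ∎

*Remark.* The proof of Theorem 1 relies on the determinant condition in Theorem A(i). This condition can fail for weighted interpolation even when the Bernstein–Erdős characterization holds [10], so the argument does not automatically extend to that setting.
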